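# HIDDEN CONVEXITY IN EVERY AFFINE POSITION: A CLASSIFICATION OF BICRITERIA PROBLEMS WITH A CONVEX COERCIVE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f,g:\mathbb R^n\to\mathbb R$ be continuous, with $g$ coercive. We study the pairs for which $(f,g\circ A)(\mathbb R^n)+\mathbb R^2_+$ is convex for every invertible affine map $A$. For convex $g$, this means that linear scalarization reaches every efficient point, whatever the relative position of the two criteria. No smoothness is assumed. We prove that, on each connected component of $\{f>\inf f\}$, the function $f$ coincides with a convex function or, after cutting along at most one hyperplane, with an increasing function of a quadratic polynomial. If $f$ is neither convex nor a function of one linear form, then the convex hulls of the sublevel sets of $g$ are concentric homothetic ellipsoids. For convex $g$ we obtain a necessary and sufficient condition, governed by a single exponent. In particular, we determine all continuous functions that satisfy the S-lemma with every ellipsoid. An application to problems ordered by a cone with possibly empty interior is also given.

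**Key words.** Hidden convexity, bicriteria optimization, linear scalarization, saddle point, S-lemma, characterization of ellipsoids.

**Mathematics subject classification 2020.** Primary: 90C29; Secondary: 90C26, 90C46, 52A20.

**1. Introduction.** Let $f,g:\mathbb R^n\to\mathbb R$ be continuous and let $g$ be coercive, that is, $g(x)\to+\infty$ as $|x|\to\infty$. Given an invertible affine map $A$ of $\mathbb R^n$, consider the bicriteria problem

$$\text{minimize } \ (f(x),g(Ax)),\qquad x\in\mathbb R^n, \tag{1.1}$$

and its extended image

$$(f,g\circ A)(\mathbb R^n)+\mathbb R^2_+ . \tag{1.2}$$

Typically $g$ describes a trust region or a regularization term, and $A$ fixes its center, scale and orientation.

Flores-Bazán, Vera and Mastroeni [5, Theorem 5.9] showed that a weakly efficient point of a bicriteria problem minimizes a weighted sum of the criteria exactly when the closed cone generated by the extended image at that point is convex. They then asked for conditions on the data that ensure this convexity. Two such conditions are classical: both criteria are convex, or both are quadratic. The second goes back to Dines [2] for homogeneous forms; see [9, 11, 4, 6] for the general case. It underlies the S-lemma [8] and duality for the trust-region subproblem. Many other sufficient conditions are known (see, e.g., [12]), among them a theorem of the alternative containing both the S-lemma and the convex Farkas lemma [13].

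The two classical conditions concern each criterion separately, so they hold for all $A$ at once. This paper determines the pairs with that property when $g$ is convex, and gives necessary conditions for every coercive $g$. The hypothesis involves one pair of continuous functions only: nothing is assumed about sums or linear perturbations of them. If (1.2) is convex for every $A$, we obtain the following conclusions.

- On each connected component of $\{f>\inf f\}$, the function $f$ coincides with a convex function, or is an increasing function of a quadratic polynomial. In one exceptional case, two different increasing functions may occur on the two sides of a hyperplane (Theorem 3.3).
- Unless $f$ is convex or depends on one linear form only, the convex hulls of the sublevel sets of $g$ are concentric homothetic ellipsoids (Theorems 4.1 and 4.4).
- For nonconvex $f$, the remaining functions of one variable are restricted by a single exponent $p$. When $g$ is convex, the resulting conditions are also sufficient (Theorem 4.4).

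Thus quadratic structure is forced on both criteria, although it is assumed for neither. The sufficiency part follows readily from the known quadratic case. To our knowledge, the necessity part is new. Its closest antecedent is geometric: Arnold and Tabachnikov [1] characterized smooth convex quadrics by the Joachimsthal identity of billiard theory, and we find that identity on the level sets of $f$.

Section 2 fixes the notation and relates the convexity of (1.2) to scalarization and saddle points. Section 3 describes the level sets of $f$. In Section 4 we describe those of $g$ and prove the classification. Section 5 contains applications to trust-region problems and to problems ordered by a general cone.

**2. Preliminary results.** Throughout, $f$ and $g$ are continuous and real valued on $\mathbb R^n$, and $g$ is coercive. A *ridge function* is a function of one linear form. A norm is *Euclidean* if it comes from some inner product. Put $s_*:=\min g$ and, for $s\ge s_*$ and $\xi\in\mathbb R^n$,

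$$K_s:=\{g\le s\},\qquad h_s(\xi):=\max_{x\in K_s}\langle \xi,x\rangle,$$

$$\rho_s(\xi):=\tfrac12\big(h_s(\xi)+h_s(-\xi)\big),\qquad o_s(\xi):=\tfrac12\big(h_s(\xi)-h_s(-\xi)\big).$$

For $\xi\neq0$, the function $s\mapsto h_s(\xi)$ is strictly increasing, right continuous and unbounded. For an affine map $T$ of $\mathbb R^n$ into itself, set

$$v_T(s):=\min_{x\in K_s}f(Tx),\qquad s\ge s_* .$$

DEFINITION 2.1. *The pair $(f,g)$ is affinely convexlike if (1.2) is convex for every invertible affine map $A$.*

For $T=A^{-1}$, the set (1.2) equals $\{(c,s):s\ge s_*,\ c\ge v_T(s)\}$. So the definition says that $v_T$ is convex for every invertible $T$. The next proposition, applied to each $g\circ A$, explains its meaning.

PROPOSITION 2.2. *Let $g$ be convex and $F:=(f,g)$. The following assertions are equivalent:*

- (a) *$F(\mathbb R^n)+\mathbb R^2_+$ is convex;*
- (b) *every efficient point of $F$ minimizes $\langle\theta,F(\cdot)\rangle$ for some $\theta\in\mathbb R^2_+\setminus\{0\}$;*
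- (c) *$\overline{\operatorname{cone}}(F(\mathbb R^n)-F(\bar x)+\mathbb R^2_+)$ is convex at every efficient point $\bar x$;*
- (d) *for every $s>s_*$, the Lagrangian $f(x)+\lambda(g(x)-s)$ has a saddle point with $\lambda\ge0$, $x\in\mathbb R^n$.*

*Proof.* Let $v(s):=\min_{K_s}f$. This function is nonincreasing, and it is continuous because $g$ is convex. Assertion (d) says that $v$ has a subgradient at every $s>s_*$, which is equivalent to (a). Separation gives (a) $\Rightarrow$ (b), and (b) $\Leftrightarrow$ (c) is [5, Theorem 5.9].

(b) $\Rightarrow$ (a): Suppose $v$ is not convex. Then there is an affine function $l$, equal to $v$ at two points $s_0<s_2$, such that $v-l$ has a positive maximum over $[s_0,s_2]$, say at $s_1$. The slope of $l$ is negative, so $v<v(s_1)$ on $(s_1,s_2]$. For $c$ slightly below $v(s_1)$, the least $s$ with $v(s)=c$ is close to $s_1$. Thus $(c,s)$ is an efficient value with $c>l(s)$. A convex combination of $(v(s_0),s_0)$ and $(v(s_2),s_2)$ is then smaller than $(c,s)$ in both coordinates, which contradicts (b). $\square$

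LEMMA 2.3. *Let $(f,g)$ be affinely convexlike. Then:*

- (a) *$v_T$ is convex for every affine map $T$, invertible or not;*
- (b) *a local minimizer of $f$ on an affine subspace $H$ is a global minimizer on $H$.*

*Proof.* For (a), approximate $T$ by invertible maps and use the compactness of $K_s$.

For (b), let $z$ be the local minimizer. Choose $T$ with range $H$ that sends a minimizer of $g$ to $z$ and $K_{s_*+1}$ into a small neighborhood of $z$. Then $v_T=f(z)$ on $[s_*,s_*+1]$. Being convex and nonincreasing, $v_T$ is constant. Its limit at infinity is $\inf_Hf$. $\square$

We use the following known result ([4, Theorem 4.18]; see also [11] and [6, Theorem 4.1]).

THEOREM 2.4. *If $q_1,q_2$ are polynomials of degree at most two, then $(q_1,q_2)(\mathbb R^n)+\mathbb R^2_+$ is convex.*

Let $q$ be a nonconvex quadratic polynomial with quadratic part $Q$. A line with direction $d$ is *negative* if $Q(d)<0$. The maximizer of $q$ on such a line is its *vertex*. The negative lines through a given point form a connected family: after diagonalizing $Q$, the family retracts onto the projective space of the negative eigenspace.

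If, in suitable affine coordinates,

$$q=\gamma_0+x_1^2-x_2^2-\dots-x_k^2,\qquad 2\le k\le n, \tag{2.1}$$

we call the half-spaces $\{x_1\ge0\}$ and $\{x_1\le0\}$ the *branches* of $q$. Any other $q$ has the single branch $\mathbb R^n$. In both cases the branches are unions of parallel negative lines.

A nonempty set $\{q>\gamma\}$ is connected, except in case (2.1) with $\gamma\ge\gamma_0$, where it has one component in each branch (cf. [7]). Indeed, if $q$ has no critical point, this set is a strict epigraph in suitable coordinates. Otherwise $q=\gamma_0+|x_+|^2-|x_-|^2$, and it suffices to shrink $x_-$ to zero.

Finally, a *component of $f$* is a connected component $\Omega$ of $\{f>\inf f\}$. We denote by $f_\Omega$ the continuous function equal to $f$ on $\Omega$ and to $\inf f$ elsewhere. If $f$ has no global minimizer, then $\Omega=\mathbb R^n$ and $f_\Omega=f$.

**3. The level sets of the first criterion.** In this section $(f,g)$ is affinely convexlike and $f$ is not constant. We first show that $f$ has a symmetry on every line on which it is not convex. We then show that these symmetries come from a quadric.

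**3.1. Restrictions to lines.**

LEMMA 3.1. *The following assertions hold.*

- (a) *For every $\xi$, the function $s\mapsto h_s(\xi)$ is concave.*
- (b) *Let $u$ be the restriction of $f$ to an affinely parametrized line, and let $I$ be a component of $\{u>\inf u\}$. Either $I$ is unbounded and $u$ is strictly monotone and convex on $I$, or*
$$I=(m-\bar r,m+\bar r),\qquad u(m\pm r)=\psi(r)\quad(0\le r<\bar r\le\infty), \tag{3.1}$$
*where $\psi$ is strictly decreasing, and locally bi-Lipschitz on $(0,\bar r)$.*
- (c) *If (3.1) occurs on some line, then $o_s(\xi)$ is independent of $s$ for every $\xi$.*

*Proof.* Fix $\xi\ne0$ and write $a(s):=-h_s(-\xi)$, $b(s):=h_s(\xi)$. By Lemma 2.3 (a),

$$v(s):=\min\{u(\tau+\sigma\langle\xi,x\rangle):x\in K_s\}$$

is convex for all $\tau\in\mathbb R$ and $\sigma>0$. By Lemma 2.3 (b), $u$ has no local minimizer in $I$. Hence $u$ is either strictly monotone on $I$, or strictly increasing up to a point $m$ and strictly decreasing after it. In both cases,

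$$v(s)=\min\{u(\tau+\sigma a(s)),\,u(\tau+\sigma b(s))\} \tag{3.2}$$

whenever the two arguments belong to $I$.

(a) Since $f$ is not constant, some $u$ is strictly decreasing on a neighborhood of an interval $[\tau_1,\tau_2]$. Given $S>s_*$, the function $u(\tau+\sigma b(\cdot))$ is convex on $[s_*,S]$ for all $\tau\in[\tau_1,\tau_2]$ and all small $\sigma$. As $\sigma\downarrow0$,

$$\frac1\sigma\int_{\tau_1}^{\tau_2}\big[u(\tau+\sigma b(s))-u(\tau)\big]\,d\tau\longrightarrow \big(u(\tau_2)-u(\tau_1)\big)\,b(s).$$

So $b$ is concave.

(b) By (a), $a$ and $b$ are locally bi-Lipschitz on $(s_*,\infty)$. Near any interior point of an interval on which $u$ strictly decreases, we can write $u(\tau+\sigma b(s))=v(s)$ with $s>s_*$, $\sigma$ small, and $v$ convex and strictly decreasing. Thus $u$ is locally bi-Lipschitz there, and differentiable outside a countable set. The same holds where $u$ strictly increases. Fix $s_0>s_*$ at which $a$ and $b$ are differentiable.

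Suppose $u$ is monotone on $I$, say decreasing. Since $u=\inf u$ at any finite endpoint of $I$, the interval is unbounded on the left. Take $t_0\in I$ and $\tau=t_0-\sigma b(s_0)$. As $\sigma\to\infty$, (3.2) gives $v(s_0+\lambda/\sigma)\to u(t_0+b'(s_0)\lambda)$ whenever the last argument lies in $I$. So $u$ is convex on $I$.

Suppose now that $u$ has a maximum at $m\in I$. Let $c_0$ be the larger of the limits of $u$ at the ends of $I$. For $c_0<c<u(m)$, let $\alpha(c)<m<\beta(c)$ be the solutions of $u=c$ in $I$. Take $c$ such that $u$ is differentiable at both points, and choose $\tau,\sigma$ with

$$\tau+\sigma a(s_0)=\alpha(c),\qquad \tau+\sigma b(s_0)=\beta(c).$$

The two functions in (3.2) agree at $s_0$ and their minimum is convex. Their derivatives at $s_0$ therefore agree. Repeating the argument with $-\xi$, we obtain

$$u'(\alpha)a'(s_0)=u'(\beta)b'(s_0),\qquad u'(\alpha)b'(s_0)=u'(\beta)a'(s_0). \tag{3.3}$$

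Since $a'(s_0)<0<b'(s_0)$, subtraction yields $u'(\alpha)=-u'(\beta)$. The locally Lipschitz function $\alpha+\beta$ is thus constant, and it equals $2m$, its limit as $c\uparrow u(m)$.

As $c\downarrow c_0$, one of $\alpha,\beta$ tends to an end of $I$. If that end is infinite, both tend to infinity. If it is finite, then $c_0=\inf u$, and again both tend to the ends of $I$. This proves (3.1).

(c) Now (3.3) gives $a'(s_0)+b'(s_0)=0$ for almost every $s_0$. $\square$

We call an interval (3.1), regarded as a subset of $\mathbb R^n$, a *hump*. Its center is a *peak*, and $\psi$ is its *profile*. A *chord* is a pair of distinct points of a hump that are symmetric about the peak.

Humps are stable in the following sense. Let $J$ be a compact segment of a hump on a line $\ell$, with the peak $z$ in its interior. Some point of $\ell$ has a value below $\min_Jf$, and $f(z)$ exceeds the values at the ends of $J$. These strict inequalities persist under perturbation. Hence, on every line $\ell'$ near $\ell$, the corresponding segment lies in a hump, whose peak $z(\ell')$ tends to $z$ as $\ell'\to\ell$.

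**3.2. From symmetric humps to quadrics.** Relation (3.4) below is the Joachimsthal identity. It is shown in [1] to characterize quadrics among smooth strictly convex hypersurfaces. Here it holds only between two separate Lipschitz pieces of a level set, which need not be convex, so we give a direct proof. As in [1, Theorem 4], the quadric is built from second order data at one point.

LEMMA 3.2. *Let $z_0$ be a peak on a line $\ell_0$. There is a quadratic polynomial $q$ for which every line $\ell$ near $\ell_0$ is negative and has vertex $z(\ell)$.*

*Proof.* For $n=1$ take $q=-(x-z_0)^2$. Let $n\ge2$, and take $\ell_0$ as the last coordinate axis. Fix a chord $(x_0,y_0)$ centered at $z_0$, with $y_0-x_0$ a positive multiple of $e_n$.

By stability, there are an open convex cone $\Sigma\ni e_n$ and open balls $U_1\ni x_0$, $U_2\ni y_0$ with $U_2-U_1\subseteq\Sigma$ and the following property. Every line that meets $U_1\cup U_2$ and has direction in $\Sigma$ carries a hump, whose rising half contains the points of the line in $U_1$ and whose falling half contains those in $U_2$. In particular, $f$ is strictly monotone on each $U_i$ along all directions of $\Sigma$. For $c$ near $f(x_0)$, the set $\{f=c\}$ therefore contains Lipschitz graphs $\Gamma_i\subseteq U_i$ over a fixed ball of $\mathbb R^{n-1}$ centered at $0$. Every pair in $\Gamma_1\times\Gamma_2$ is a chord.

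*Step 1: regularity.* There is a constant $C$ such that, for $x\in U_i$ and small $k\in\mathbb R^n$, the value $f(x+k)$ lies between the values $f(x\pm C|k|e_n)$. By Lemma 3.1, $f(x+k)-f(x)=O(|k|)$. Stepanov's theorem [3, 3.1.9] states that a function with this property at every point is differentiable almost everywhere.

On each vertical line $f$ maps null subsets of $U_i$ to null sets. By Fubini's theorem, we may thus fix $c$ so that $f$ is differentiable at almost every point of $\Gamma_1$ and of $\Gamma_2$. For such points $x\in\Gamma_1$ and $y\in\Gamma_2$, the symmetry of the hump gives, with $N:=\nabla f$,

$$\langle N(x),y-x\rangle=\langle N(y),x-y\rangle . \tag{3.4}$$

Let $\bar x\in\Gamma_1$. The vectors $y-\bar x$, $y\in\Gamma_2$, span $\mathbb R^n$. Otherwise $\Gamma_2$ would be an open subset of a hyperplane through $\bar x$, and would contain a segment with direction in $\Sigma$. So there are differentiability points $y_1,\dots,y_n\in\Gamma_2$ for which the vectors $y_j-\bar x$ form a basis.

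Solving (3.4) for $y=y_1,\dots,y_n$ shows that, near $\bar x$, the field $N$ on $\Gamma_1$ is the restriction of a smooth rational map. This map does not vanish at $\bar x$, because $\langle N(y_1),\bar x-y_1\rangle\neq0$ by the bi-Lipschitz property. Moreover $\langle N(\bar x),\cdot\rangle$ is nonnegative on the open cone $\Sigma$, and hence positive there.

Write $N=(N',N_n)$. The Lipschitz function $\gamma$ whose graph is $\Gamma_1$ satisfies $\nabla\gamma(x')=-(N'/N_n)(x',\gamma(x'))$ almost everywhere, so it is smooth. The same argument applies to $\Gamma_2$. Thus both graphs are smooth, $N$ extends to a smooth normal field on them, and (3.4) holds on all of $\Gamma_1\times\Gamma_2$ with both sides positive.

*Step 2: the quadric.* Fix $\bar x\in\Gamma_1$. After multiplying $N$ by a positive constant, choose orthonormal coordinates $(w,\tau)\in\mathbb R^{n-1}\times\mathbb R$ with origin $\bar x$ and $N(\bar x)=(0,1)$. Then $\tau>0$ on $\Gamma_2$.

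Differentiate (3.4) in $x$ at $\bar x$ along a tangent vector $e$. For $y=(w,\tau)\in\Gamma_2$ we get

$$\langle N(y),e\rangle=\langle DN(\bar x)e,y\rangle=\langle e,Sw+\tau k\rangle,$$

where $k\in\mathbb R^{n-1}$ is fixed and $S$ is symmetric, being the second fundamental form of $\Gamma_1$ up to sign. Also $\langle N(y),y\rangle=-\tau$ by (3.4). These equations give

$$N(y)=\tau^2\nabla R(y),\qquad R(w,\tau):=\frac{\frac12\langle Sw,w\rangle+\tau\langle k,w\rangle+\tau}{\tau^2}.$$

Since $N$ is normal to $\Gamma_2$, the function $R$ has a constant value $\mu$ on $\Gamma_2$. The quadratic polynomial $q:=\tau^2(R-\mu)$ satisfies $q(\bar x)=0$. On $\Gamma_2$ it satisfies $q=0$ and $\nabla q=N$.

Every quadratic obeys $2(q(y)-q(x))=\langle\nabla q(x)+\nabla q(y),y-x\rangle$. With (3.4), this gives

$$\langle N(x)-\nabla q(x),y-x\rangle=2q(x),\qquad x\in\Gamma_1,\ y\in\Gamma_2 .$$

Using $n$ points $y$ as in Step 1, we find that $|N-\nabla q|\le C|q|$ locally on $\Gamma_1$. The tangential gradient of $q$ on $\Gamma_1$ is therefore bounded by $C|q|$. Since $q(\bar x)=0$, Gronwall's inequality yields $q=0$ on $\Gamma_1$.

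A line $\ell$ near $\ell_0$ meets $\Gamma_1$ and $\Gamma_2$ in a chord $(x,y)$. We have $q(x)=q(y)=0$ and $\langle\nabla q(y),y-x\rangle<0$. Hence $\ell$ is negative and its vertex is $(x+y)/2=z(\ell)$. $\square$

THEOREM 3.3. *Let $\Omega$ be a component of $f$.*

- (a) *If $\Omega$ contains no peak, then $f_\Omega$ is convex. If there is no peak at all, then $f$ is convex.*
- (b) *If $\Omega$ contains a peak, then $\Omega$ is a connected component of $\{q>\gamma_*\}$ for some nonconvex quadratic polynomial $q$ and some $\gamma_*\ge-\infty$. Every negative line $\ell$ that meets $\Omega$ has a hump containing $\ell\cap\Omega$, with its peak at the vertex. On the intersection of $\Omega$ with each branch of $q$, we have $f=\varphi\circ q$ with $\varphi$ strictly increasing.*
- (c) *In case (b), let $F$ be a continuous map from $\mathbb R^n$ to a Hausdorff space that takes equal values at the two ends of every chord. Then $F$ is also a function of $q$ on the intersection of $\Omega$ with each branch.*

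In case (b) we call $\Omega$ a *quadric component*.

*Proof.* (a) Let $\ell$ meet $\Omega$. Either $\ell\subseteq\Omega$, or $\ell$ meets $\partial\Omega$ and $\inf_\ell f=\inf f$. In both cases, by Lemma 3.1, the function $f_\Omega|_\ell$ exceeds its infimum only on at most two unbounded intervals, on which it is monotone and convex. So it is convex. If there is no peak, the same reasoning applies to $f|_\ell$.

(b), (c) Let $z_0\in\Omega$ be a peak on $\ell_0$, and take $q$ from Lemma 3.2. Call a negative line *good* if, on all lines near it, the vertex is a peak. Thus $\ell_0$ is good. A *good chord* is a chord centered at the vertex of a good line. By stability, the set $G$ of ends of good chords is open. We prove four facts.

*(i) A negative line that is a limit of good lines, and whose vertex is a peak, is good.*

By Lemma 3.2, the nearby peak is a real analytic function of the line on a connected neighborhood of the given line. It agrees with the vertex on a nonempty open subset, and hence on the whole neighborhood.

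*(ii) Near each $x\in G$, the function $f$ is a strictly increasing function of $q$.*

Let $(x,y)$ be a good chord, and let $x',x''$ be near $x$ with $q(x')=q(x'')$. Let $(x',y')$ be the good chord parallel to $(x,y)$. The line through $x''$ and $y'$ is good, both points lie in the hump centered at its vertex, and $q(x'')=q(y')$. So $(x'',y')$ is a chord, and $f(x'')=f(y')=f(x')$. Finally, both $f$ and $q$ increase strictly near $x$ in the direction $y-x$.

*(iii) If $x\in G$, $q(y)=q(x)$ and $Q(y-x)<0$, then $(x,y)$ is a good chord.*

Consider the good lines through $x$ on which $x$ belongs to the hump centered at the vertex. They form a nonempty open subset of the connected family of negative lines through $x$. It suffices to show that this subset is closed. Let the negative line $\ell$ be a limit of its members.

If $x$ is the vertex of $\ell$, then $x$ is a peak on $\ell$ by (ii), and (i) applies. Otherwise, let $y$ be the reflection of $x$ in the vertex. Passing to the limit, $f(y)=f(x)$ and $f\ge f(x)$ on $[x,y]$. By (ii), $f$ takes smaller values on $\ell$. By Lemma 3.1, $[x,y]$ then lies in a hump whose peak is the midpoint, and (i) applies again.

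Now let $D$ be a component of $\{q>\gamma\}$, with $\gamma\in\mathbb R$. A negative line meeting $D$ does so in a bounded open segment. We call the pair of its ends a *section* of $D$. The sections depend continuously on a point of $D$ and a negative direction, so they form a connected family.

*(iv) If one section of $D$ is a good chord, then all are. In that case, every map $F$ as in (c), in particular $f$, has a single value at the ends of all sections.*

Each section has a neighborhood in which any two sections $(x',y')$, $(x'',y'')$ satisfy $Q(y''-x')<0$. If the first is a good chord, then (iii) shows that $(x',y'')$ is one, and then that $(y'',x'')$ is one. Connectedness gives (iv).

Let $\gamma_*$ be the infimum of $q$ on the hump of $\ell_0$ centered at $z_0$. For $\gamma_*<\gamma<q(z_0)$, let $D_\gamma$ be the component of $\{q>\gamma\}$ containing $z_0$. Its section on $\ell_0$ is a good chord, so (iv) applies to it. The union $D$ of these sets is the component of $\{q>\gamma_*\}$ containing $z_0$. Every negative line $\ell$ meeting $D$ is good, and $\ell\cap D$ lies in the hump centered at its vertex. In particular, $D\subseteq\Omega$.

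If $\gamma_*=-\infty$, then $D=\mathbb R^n=\Omega$. Let $\gamma_*$ be finite. By continuity, $f$ has a single value $c_*$ at the ends of all sections of $D$. These ends are dense in $\partial D$: if $x_j\in D$ tends to $x\in\partial D$, then one end of the section through $x_j$ in a fixed negative direction tends to $x$. So $f=c_*$ on $\partial D$.

The section of $D$ on $\ell_0$ is not a chord. By (iv), no section of $D$ is a good chord. Hence $f\ge c_*$ on every negative line meeting $D$, since a smaller value would put both ends of the section inside the hump. The union of these lines is open and contains the ends of the sections. Those ends are thus local minimizers of $f$, and $c_*=\inf f$ by Lemma 2.3. Consequently $D=\Omega$.

Finally, let $x,x'\in\Omega$ lie in one branch, with $q(x)=q(x')$. For $\gamma_*<\gamma<q(x)$, they lie in one component of $\{q>\gamma\}$, whose sections are good chords. Take the sections through $x$ and $x'$ in a fixed negative direction. As $\gamma\uparrow q(x)$, one end of the first tends to $x$ and one end of the second tends to $x'$. By (iv), $F(x)=F(x')$. This proves (c) and the formula $f=\varphi\circ q$. Moving along a hump contained in the branch shows that $\varphi$ is strictly increasing. $\square$

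**4. The level sets of the second criterion and the classification.** Near suitable points, a curved quadric component looks like a parabola after rescaling. We first show that parabolas suffice to detect ellipsoids.

**4.1. Characterizing ellipsoids via concave value functions.**

THEOREM 4.1. *Let $n\ge2$. Assume that, for all $\xi,\eta\in\mathbb R^n$,*

$$s\longmapsto\max_{x\in K_s}\big(\langle\xi,x\rangle^2+\langle\eta,x\rangle\big)\quad\text{is concave on }[s_*,\infty). \tag{4.1}$$

*Then there are a point $x_0$, a Euclidean norm $\|\cdot\|$ and a function $r$ such that*

$$\operatorname{co}K_s=\{x:\|x-x_0\|\le r(s)\},\qquad s\ge s_*. \tag{4.2}$$

*Proof.* By right continuity it suffices to consider $s>s_*$. We must show that $o_s$ is linear and independent of $s$, and that the norms $\rho_s$ are proportional and satisfy the parallelogram law. All this can be checked on two-dimensional subspaces.

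Let $C_s$ be the orthogonal projection of $\operatorname{co}K_s$ onto such a subspace. The functions maximized in (4.1) are convex, so (4.1) holds for the plane sets $C_s$. From now on $h_s,\rho_s,o_s$ refer to $C_s$. After a translation, $0\in\operatorname{int}C_s$ for all $s>s_*$. Let $r_s$ and $R_s$ be the radii of the largest disc inside $C_s$ and of the smallest disc containing it, both centered at $0$.

Fix any orthonormal coordinates $(x_1,x_2)$ in the plane, and put

$$t(x):=x_1+\alpha x_2,\qquad \pi:=t^2+\delta t+\varepsilon x_2,\qquad M(s,\alpha,\varepsilon,\delta):=\max_{C_s}\pi .$$

Say that $\varepsilon$ is *small for $s$* if $|\varepsilon|<r_s^2/(2R_s)$.

*Step 1: a parabola with two contacts.* Let $\varepsilon$ be small for $s$. Evaluation at $(\pm r_s,0)$ gives $M\ge r_s^2+|\delta|r_s$. Hence every maximizer $z$ of $\pi$ satisfies $|t(z)|>r_s/2$.

As a function of $\delta$, $M$ is convex and coercive. Its subdifferential is the convex hull of the values of $t$ at the maximizers. At a minimizing $\delta$ there are therefore maximizers $x,y$ with

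$$t(x)>r_s/2,\qquad t(y)<-r_s/2 .$$

We call $(x,y)$ a *contact pair*. If $V$ is the minimum value, then

$$M(s,\alpha,\varepsilon,\delta')\ge V+\tfrac12r_s|\delta'-\delta|,\qquad\forall\,\delta'. \tag{4.3}$$

So the minimizer $\delta=\delta(s,\alpha,\varepsilon)$ is unique. Since $M$ is locally Lipschitz in $(\alpha,\varepsilon,\delta)$, (4.3) also shows that $\delta$ and $V$ are locally Lipschitz in $(\alpha,\varepsilon)$.

*Step 2: $\delta$ does not depend on $s$.* Fix $(\alpha,\varepsilon)$, with $\varepsilon$ small for every $s\in[s_0,s_1]$. For each such $s$, use (4.1) to choose a supergradient $\lambda(s)$ of $M(\cdot,\alpha,\varepsilon,\delta(s))$ at $s$. For $s<s'$ in this interval, put $\Delta:=\frac12r_{s_0}|\delta(s')-\delta(s)|$. By (4.3),

$$V(s')+\Delta\le M(s',\alpha,\varepsilon,\delta(s))\le V(s)+\lambda(s)(s'-s),$$

$$V(s)+\Delta\le M(s,\alpha,\varepsilon,\delta(s'))\le V(s')-\lambda(s')(s'-s).$$

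Adding these inequalities gives

$$r_{s_0}|\delta(s')-\delta(s)|\le(\lambda(s)-\lambda(s'))(s'-s).$$

Divide $[s_0,s_1]$ into $k$ equal parts and sum. The right side telescopes to $(\lambda(s_0)-\lambda(s_1))(s_1-s_0)/k$. Letting $k\to\infty$, we get $\delta(s_0)=\delta(s_1)$.

For $\alpha=\varepsilon=0$, a contact pair consists of a maximizer and a minimizer of $x_1$, and $\delta=-2o_s(e_1)$. As the coordinates are arbitrary, $o_s=o$ is independent of $s$.

*Step 3: $\delta$ is affine in $\varepsilon$.* Fix $s$ and a point $(\alpha,\varepsilon)$ at which $\delta$ and $V$ are differentiable; almost every point qualifies. If $z$ is a maximizer there, then $V-\pi(z)$ is a nonnegative function of the parameters that vanishes at this point. Hence

$$V_\varepsilon=z_2+\delta_\varepsilon t(z),\qquad V_\alpha=(2t(z)+\delta)z_2+\delta_\alpha t(z), \tag{4.4}$$

where the subscripts $\alpha,\varepsilon$ denote partial derivatives. For a contact pair, the first equation gives

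$$\frac{x_2-y_2}{t(x)-t(y)}=-\delta_\varepsilon . \tag{4.5}$$

By Step 2, the direction of $x-y$ is thus the same for two values $s,s'$, for almost every $(\alpha,\varepsilon)$ near $(0,0)$.

Let $(\alpha,\varepsilon)\to(0,0)$ through such points. If $\rho_s$ is differentiable at $e_1$, then $x-y\to2\nabla\rho_s(e_1)$, and likewise for $s'$. As $e_1$ is arbitrary, $\nabla\rho_s$ and $\nabla\rho_{s'}$ are parallel almost everywhere. Euler's identity gives $\nabla\log\rho_s=\nabla\log\rho_{s'}$ almost everywhere. Therefore

$$h_s=c(s)\,b+o \tag{4.6}$$

for a fixed norm $b$, with $c(s)\to\infty$ as $s\to\infty$.

Fix $s_0>s_*$. By (4.6), $R_s/r_s$ is bounded for $s\ge s_0$. So there is $\varepsilon_0>0$ such that every $|\varepsilon|<\varepsilon_0$ is small for all $s\ge s_0$. For almost every $(\alpha,\varepsilon)$ in this strip, (4.5) holds for all $s=s_0+k$, $k\in\mathbb N$, with the same right side.

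As $k\to\infty$, the sets $C_s/c(s)$ converge to the symmetric convex body with support function $b$. Also $\pi(c(s)z)/c(s)^2\to t(z)^2$, uniformly for bounded $z$. If $b$ is differentiable at $(1,\alpha)$, it follows that $(x-y)/c(s)\to2\nabla b(1,\alpha)$. By (4.5), $\delta_\varepsilon$ agrees almost everywhere with a function of $\alpha$ alone. By continuity,

$$\delta(\alpha,\varepsilon)=\delta_0(\alpha)+\varepsilon\delta_1(\alpha),\qquad|\varepsilon|<\varepsilon_0,$$

with $\delta_0,\delta_1$ locally Lipschitz.

*Step 4: the boundary is an ellipse.* Take $s=s_0$. Fix $\alpha\in[-1,1]$ at which $\delta_0,\delta_1$ are differentiable and (4.4) holds for almost every $\varepsilon$; almost every $\alpha$ qualifies. Put $w(z):=z_2+\delta_1t(z)$, so that $\pi=t^2+\delta_0t+\varepsilon w$. For a contact pair, the first equation in (4.4) and the equality $\pi(x)=\pi(y)$ give

$$w(x)=w(y)=V_\varepsilon,\qquad t(x)+t(y)=-\delta_0 .$$

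Subtract the second equation in (4.4) at $y$ from the same equation at $x$, and divide by $t(x)-t(y)$. The result is

$$2V_\varepsilon=-\delta_0\delta_1-\delta_0'+\varepsilon(\delta_1^2-\delta_1').$$

Write this as $V_\varepsilon=w_0+\kappa\varepsilon$. Then $V=V_0+w_0\varepsilon+\kappa\varepsilon^2/2$.

The number $\tau:=t(x)+\delta_0/2=(t(x)-t(y))/2$ lies in $[r_s/2,2R_s]$. From $\pi(x)=V$ we get

$$\tau^2=\tau_0^2-\kappa\varepsilon^2/2,\qquad \tau_0^2:=V_0+\delta_0^2/4>0 .$$

Since $x$ maximizes $\pi$ on the convex set $C_s$, it also maximizes the differential of $\pi$ at $x$. This is the linear form $\zeta_\varepsilon:=2\tau t+\varepsilon w$. Let $\bar z$ be the point with $t(\bar z)=-\delta_0/2$ and $w(\bar z)=w_0$. Then

$$h_s(\zeta_\varepsilon)-\zeta_\varepsilon(\bar z)=2\tau^2+\kappa\varepsilon^2=2\tau_0^2 .$$

Define a quadratic form by $E(\mu t+\nu w):=\tau_0^2(\mu^2+2\kappa\nu^2)$. By continuity and homogeneity,

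$$h_s(\zeta)-\zeta(\bar z)=\sqrt{E(\zeta)}>0 \tag{4.7}$$

on the rays through all $\zeta_\varepsilon$, $|\varepsilon|<\varepsilon_0$.

Now $\zeta_\varepsilon=(2\tau+\varepsilon\delta_1)t+\varepsilon x_2$, and the bounds on $\tau$ and $\delta_1$ are uniform in $\alpha\in[-1,1]$. So these rays fill a sector around $t$ whose opening on each side is bounded below independently of $\alpha$. Choosing $\alpha$ close to $0$, we obtain (4.7) on a neighborhood of $e_1$.

As $e_1$ is arbitrary, $h_s$ is real analytic on $\mathbb R^2\setminus\{0\}$. The identity $(h_s(\zeta)-\zeta(\bar z))^2=E(\zeta)$ therefore holds everywhere. If $E$ were the square of a linear form, analyticity would make $h_s$ linear, which is impossible. So $E$ is positive definite and (4.7) holds for all $\zeta\ne0$. Thus $o$ is linear and $b$ is Euclidean in (4.6). $\square$

**4.2. The main result.** We next compare the profiles of the humps with the growth of the sets $K_s$.

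LEMMA 4.2. *Let $(f,g)$ be affinely convexlike and $f$ nonconvex. There is $p\ge1$ such that every hump profile $\psi(r)$ is a convex function of $r^p$, and $s\mapsto\rho_s(\xi)^p$ is concave for every $\xi$.*

*Proof.* A hump exists by Theorem 3.3 (a), so $o_s$ is independent of $s$. For $\xi\ne0$, let $\omega$ be the inverse of $s\mapsto\rho_s(\xi)$. It is convex and strictly increasing.

Center the interval in (3.2) at a peak. Then $s\mapsto\psi(\sigma\rho_s(\xi))$ is convex wherever it is defined, for every $\sigma>0$. Hence the right derivative $\psi'$ exists on $(0,\bar r)$, is negative and right continuous, and $|\psi'(\sigma r)|/\omega'(r)$ is nonincreasing in $r$. Taking $\sigma=t/r$, we get for $k>1$

$$\frac{\psi'(kt)}{\psi'(t)}\le\frac{\omega'(kr)}{\omega'(r)},\qquad 0<t<\bar r/k,\quad r>\rho_{s_*}(\xi).$$

For $k=e^\lambda$, let $A(\lambda)$ be the supremum of the logarithm of the left side over all humps and all $t$. Let $B(\lambda)$ be the infimum of the logarithm of the right side over all $\xi\neq0$ and all $r$. Then $A\le B$, $B\ge0$, $A$ is subadditive and $B$ is superadditive.

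Positive rationals $\lambda,\lambda'$ are integer multiples of a common $\lambda_0>0$. Hence

$$A(\lambda)/\lambda\le A(\lambda_0)/\lambda_0\le B(\lambda_0)/\lambda_0\le B(\lambda')/\lambda' .$$

Let $p-1$ be the infimum of $B(\lambda')/\lambda'$ over positive rationals. By right continuity, $|\psi'(t)|t^{1-p}$ is nonincreasing and $\omega'(r)r^{1-p}$ is nondecreasing. These are the two assertions. $\square$

For a nonconvex quadratic polynomial $q$ and $p\ge1$, set

$$q^{[p]}:=\begin{cases}-(\max q-q)^{p/2}&\text{if }q\text{ is bounded above},\\ q&\text{otherwise.}\end{cases}$$

DEFINITION 4.3. *A continuous function $f$ belongs to $\mathcal F_p$ if each of its components $\Omega$ satisfies one of the following conditions:*

- (i) *$f_\Omega$ is convex;*
- (ii) *$\Omega$ is a connected component of $\{q>\gamma\}$, for a nonconvex quadratic polynomial $q$ and some $\gamma\ge-\infty$, and on the intersection of $\Omega$ with each branch of $q$ we have $f=\phi\circ q^{[p]}$, with $\phi$ convex and strictly increasing.*

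In case (2.1), the two functions $\phi$ necessarily agree at levels not exceeding $\gamma_0$, because $q$ takes all these values on $\{x_1=0\}$. Convex functions belong to every $\mathcal F_p$, and two convex functions always form an affinely convexlike pair. The remaining case is our main result.

THEOREM 4.4. *Let $f$ be continuous and nonconvex, and let $g$ be continuous and coercive. Consider the following assertions:*

- (a) *$(f,g)$ is affinely convexlike;*
- (b) *for some $p\ge1$, $f$ is a ridge function in $\mathcal F_p$ and, for every $\xi$, $o_s(\xi)$ is independent of $s$ and $\rho_s(\xi)^p$ is concave in $s$;*
- (c) *for some $p\ge2$, $f\in\mathcal F_p$ and the sets $\operatorname{co}K_s$ are the ellipsoids (4.2), with $r(s)^p$ concave.*

*Then (a) implies that (b) or (c) holds. If $g$ is convex, each of (b) and (c) implies (a).*

For convex $g$, the condition on $g$ in (c) says that $g(x)=\chi(\|x-x_0\|^p)$, with $\|\cdot\|$ Euclidean and $\chi$ convex and nondecreasing.

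*Proof.* Assume (a), and take $p$ from Lemma 4.2. By Theorem 3.3, $f$ has at least one quadric component, and its other components satisfy Definition 4.3 (i).

We first show that $f\in\mathcal F_p$. On one branch of a quadric component, write $f=\varphi\circ q$. Consider a negative line in this branch that meets the component, has direction $d$ with $Q(d)=-1$, and has $q=\beta$ at its vertex. Its hump has profile $\varphi(\beta-r^2)$. So $\varphi(y)$ is a convex function of $-(\beta-y)^{p/2}$ for $y\le\beta$.

If $q$ is bounded above, take $\beta=\max q$. Otherwise $\beta$ can be arbitrarily large. In that case $\varphi(y)$ is a convex function of

$$\frac{2\beta}p\Big(1-\big(1-y/\beta\big)^{p/2}\Big),$$

which tends to $y$ as $\beta\to\infty$; so $\varphi$ is convex. Thus $f\in\mathcal F_p$. We now distinguish two cases.

*Case 1: on every quadric component, $q$ is a ridge function.* Each quadric component is then a slab or $\mathbb R^n$. If one is $\mathbb R^n$, then $f$ is a ridge function. Otherwise the slabs are disjoint, and hence parallel to a common hyperplane $H$. For any other component $\Omega$, the convex function $f_\Omega$ is constant on a slab. It is then constant along every direction parallel to $H$ [10, Theorem 8.6]. So $f$ is again a ridge function, and (b) follows from Lemmas 3.1 (c) and 4.2.

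*Case 2: on some quadric component $\Omega$, $q$ is not a ridge function.* Fix $d$ with $Q(d)=-1$. The vertices of the lines with direction $d$ form a hyperplane $H$ that meets $\Omega$. The polynomial $q$ is not constant on $H$, since otherwise it would be a ridge function.

Take a point of $H\cap\Omega$ at which $q|_H$ has nonzero gradient. Near it, $f=\varphi\circ q$ with a single function $\varphi$. This function is bi-Lipschitz, by Lemma 3.1 applied to a negative line transversal to the level set of $q$. Moving slightly within $H$, we find $z\in H\cap\Omega$ such that

$$\nabla q(z)\neq0,\qquad\langle\nabla q(z),d\rangle=0,\qquad c:=\varphi'(q(z))\ \text{ exists and is positive}.$$

Choose $d'$ with $\langle\nabla q(z),d'\rangle=-1$. Given $\xi,\eta$, put $T_\sigma x:=z+\sigma\langle\xi,x\rangle d+\sigma^2\langle\eta,x\rangle d'$. As $\sigma\downarrow0$,

$$\frac{f(T_\sigma x)-f(z)}{c\sigma^2}\longrightarrow-\langle\xi,x\rangle^2-\langle\eta,x\rangle,$$

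uniformly on compact sets. Lemma 2.3 (a) gives (4.1), and Theorem 4.1 gives (4.2). The concavity of $r^p$ follows from Lemma 4.2.

The hump with peak $z$ and direction $d$ has profile $\psi(r)=\psi(0)-cr^2+o(r^2)$. Being convex and strictly decreasing in $r^p$, it also satisfies $\psi(r)\le\psi(0)-c'r^p$ for small $r$, with $c'>0$. Hence $p\ge2$, and (c) holds.

Conversely, let $g$ be convex and assume (b) or (c). Let $T$ be invertible and $E_s:=TK_s$. If $v_T(s_*)=\inf f$, then $v_T$ is constant. Otherwise the convex set $E_{s_*}$ lies in one component $\Omega$, and

$$v_T(s)=\min_{E_s}f_\Omega .$$

Indeed, either $E_s\subseteq\Omega$, or $E_s$ meets $\partial\Omega$ and both sides equal $\inf f$. If $f_\Omega$ is convex, so is $v_T$.

In the other case, take the function $\phi$ of a branch meeting $E_{s_*}$. If $\gamma$ is finite, extend $\phi$ to the left by the constant $\inf f$; it remains convex and nondecreasing. Then

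$$v_T=\phi\circ m,\qquad m(s):=\min_{E_s}q^{[p]} .$$

This also holds when $E_s$ meets both branches, because then $\min_{E_s}q\le\gamma_0$. It remains to prove that $m$ is convex. We use the elementary fact that $(\mu+\nu y^{1/k})^k$ is concave and nondecreasing in $y\ge0$ whenever $\mu,\nu\ge0$ and $k\ge1$.

Under (b), $q$ is a ridge function, so $q^{[p]}=-|l|^p$ for an affine function $l$. Since $o_s$ is constant, $\max_{E_s}|l|=\mu+\rho_s(\xi)$ for some $\mu\ge0$ and some $\xi$. The $p$-th power of this function is concave in $s$.

Under (c), the sets $E_s$ are concentric balls of radius $r(s)$ for some Euclidean norm. By Theorem 2.4, the minimum of $q$ over such a ball of radius $r$ is a convex nonincreasing function of $r^2$. Moreover $r(s)^2$ is concave, because $p\ge2$. This settles the case $q^{[p]}=q$.

If $q$ is bounded above, the maximum of $\max q-q$ over the ball is continuous, nonnegative, nondecreasing and concave in $r^2$. It is therefore an infimum of functions $\mu+\nu r^2$ with $\mu,\nu\ge0$. Each $(\mu+\nu r^2)^{p/2}$ is concave and nondecreasing in $r^p$. So $-m$ is concave. $\square$

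REMARK 4.5. Coercivity cannot be omitted. If $f$ and $g$ are any positive functions vanishing at infinity, then (1.2) is the open quadrant. Nor can the affine maps be replaced by similarities. If $f$ is the distance to an arbitrary nonempty closed set and $g=|\cdot|^2$, then a similarity $T$ of ratio $\sigma$ gives the convex function $v_T(s)=\max\{f(T0)-\sigma\sqrt s,0\}$.

**5. Applications to trust-region problems and to vector optimization.** We first specialize $g$, and then replace $f$ by a vector function.

**5.1. Trust regions and the S-lemma.** The first corollary gives the exact range of validity, among continuous objectives, of the S-lemma for ellipsoids.

COROLLARY 5.1. *For a continuous function $f:\mathbb R^n\to\mathbb R$, the following assertions are equivalent:*

- (a) *for every strictly convex quadratic polynomial $e$, every efficient point of $(f,e)$ minimizes a nontrivial nonnegative combination of $f$ and $e$;*
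- (b) *for every strictly convex quadratic polynomial $e$ with $\min e<0$ and every $c\in\mathbb R$,*
$$\big[\,e(x)\le0\Rightarrow f(x)\ge c\,\big]\ \Longrightarrow\ \exists\,\lambda\ge0:\ f+\lambda e\ge c\ \text{ on }\mathbb R^n;$$
- (c) *$f\in\mathcal F_2$.*

*Proof.* Up to additive constants, the functions $e$ are the functions $|A\cdot|^2$. By Proposition 2.2, both (a) and (b) say that $(f,|\cdot|^2)$ is affinely convexlike. Here $\rho_s(\xi)=\sqrt s\,|\xi|$, so the exponent in Theorem 4.4 is at most $2$. For $p\le2$ we have $\mathcal F_p\subseteq\mathcal F_2$, because $q^{[p]}$ is then a convex increasing function of $q$. The converse is Theorem 4.4 (c) with $p=2$. $\square$

COROLLARY 5.2. *Let $f$ be continuous, and neither convex nor a ridge function. Let $g$ be convex and coercive. Assume that the sublevel sets of $g$ are not concentric homothetic ellipsoids, or that $\liminf_{|x|\to\infty}g(x)/|x|^2=0$. Then, for some $A$, problem (1.1) has an efficient point that no linear scalarization reaches. For the same $A$ and some $s>s_*$, the Lagrangian of the problem $\min\{f(x):g(Ax)\le s\}$ has no saddle point.*

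*Proof.* Theorem 4.4 (b) is excluded by the assumption on $f$. Condition (c) would give ellipsoidal sublevel sets and at least quadratic growth of $g$. Now apply Proposition 2.2. $\square$

This covers every power $\|\cdot\|^p$, $p\ge1$, of a non-Euclidean norm. A single nonconvex objective that is not a ridge function therefore suffices to distinguish ellipsoids from all other norm balls.

COROLLARY 5.3. *Let $n\ge2$, and let $f$ be coercive with a unique global minimizer. If $(f,g)$ is affinely convexlike for some continuous coercive $g$, then $f$ is convex.*

*Proof.* The only component of $f$ is the complement of a point. It is not a quadric component, since the complement of a quadric component is empty or unbounded. Theorem 3.3 (a) applies. $\square$

EXAMPLE 5.4. Each feature of Theorem 4.4 occurs.

- The function $(|x|^2-1)^2$ belongs to $\mathcal F_2$. The open unit ball is a quadric component, and the remaining components satisfy Definition 4.3 (i).
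- On $\mathbb R^2$, the function $x_1x_2+\max\{x_1,0\}\max\{x_2,0\}$ belongs to $\mathcal F_2$. It requires different functions $\phi$ on the two branches of $q=x_1x_2$.
- For $n\ge2$ and $p\ge1$, the pair $(-|x|^p,|x|^p)$ is affinely convexlike if and only if $p\ge2$.
- The pair $(-|x_1|^p,\|x\|^p)$ is affinely convexlike for every $p\ge1$ and every norm.

**5.2. Problems ordered by a cone.** Let $Y$ be a Hausdorff locally convex space and $P\subseteq Y$ a closed convex cone, possibly with empty interior. Call $\theta\in Y^*$ *strictly positive* if $\theta>0$ on $P\setminus\{0\}$. As in [5], $Y$ may be a product space in which both criteria and constraints take their values. The last result shows that, on a quadric component, all of these depend on the same quadratic polynomial.

THEOREM 5.5. *Assume that $P$ admits a strictly positive functional. Let $F:\mathbb R^n\to Y$ be continuous, let $g$ be continuous and coercive, and assume that*

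$$(F,g\circ A)(\mathbb R^n)+(P\times\mathbb R_+)$$

*is convex for every invertible affine map $A$. If $F$ is not $P$-convex, there is a strictly positive $\theta$ such that $f:=\theta\circ F$ is nonconvex. For every such $\theta$:*

- (a) *$(f,g)$ satisfies (b) or (c) of Theorem 4.4, and $f$ has a quadric component;*
- (b) *if $\Omega$ is a quadric component of $f$ with polynomial $q$, then $F$ is a function of $q$ on the intersection of $\Omega$ with each branch.*

*If $f$ has no global minimizer, then $\Omega=\mathbb R^n$.*

*Proof.* By the bipolar theorem, $\theta_0\circ F$ is nonconvex for some $\theta_0$ that is nonnegative on $P$. Adding a small positive multiple of a strictly positive functional gives $\theta$. The pair $(f,g)$ is affinely convexlike, so (a) follows from Theorems 4.4 and 3.3.

For (b), by Theorem 3.3 (c) it suffices to show that $F(x)=F(y)$ for every chord $(x,y)$ of $f$. Fix $s>s_*$. Choose an affine map $T$ with $TK_s\subseteq[x,y]$, $T\tilde x=x$ and $T\tilde y=y$, for some $\tilde x,\tilde y\in K_s$. Let $T_k\to T$ be invertible. By hypothesis there are $z_k\in K_s$ with

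$$\tfrac12\big(F(T_k\tilde x)+F(T_k\tilde y)\big)-F(T_kz_k)\in P .$$

Passing to a subsequence, we obtain $z\in[x,y]$ with $\frac12(F(x)+F(y))-F(z)\in P$. Then $f(z)\le f(x)=f(y)$, so $z$ is an end of the chord. Hence $F(x)-F(y)$ belongs to $P\cup(-P)$. It is annihilated by $\theta$, and is therefore zero. $\square$
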